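# ON THE OPTIMALITY OF THE FOURIER BASIS FOR PROBABILITY DENSITY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Given an integer $p\ge1$ and a number $M>0$, let $D(M)$ consist of the probability densities on the circle whose $p$th derivative has $L_2$ norm at most $(2\pi)^pM$. This paper asks which subspace of dimension $2n+1$ approximates $D(M)$ best in $L_2$. Without nonnegativity, the trigonometric polynomials of degree $n$ are optimal for every $n$. It is shown that with nonnegativity they are exactly optimal when $n\le cM^{2/(2p+1)}$, and again when $n\ge CM^{1/p}$, where $c$ and $C$ depend only on $p$. They are not optimal when $M^{2/(2p+1)}\ll n\ll M^{1/p}$. In that range the best subspace multiplies their worst-case error by a factor tending to $(2p/(2p+1))^p$, and no fixed change of variable in the Fourier series obtains any part of this gain in the limit. The minimax risk among unweighted series estimators with a nonrandom basis is also found asymptotically, for sample sizes $N\to\infty$ with $NM^2\to\infty$ and $M/N^p$ tending to $0$ or $\infty$.

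*Key words and phrases.* Probability density functions, orthogonal series, Kolmogorov widths, random subspaces, Fourier methods.

## 1. Introduction

**A. Background.** An orthogonal-series estimate of a density $f$ is determined by a finite-dimensional subspace $V$ of $L_2$. If $v_1,\dots,v_m$ is an orthonormal basis of $V$ and $X_1,\dots,X_N$ is an independent sample from $f$, the estimate is

$$\hat f_V=\sum_{i=1}^m\Big(\frac1N\sum_{j=1}^N v_i(X_j)\Big)v_i.\tag{1}$$

Its integrated squared bias is $\operatorname{dist}(f,V)^2$. Such estimates go back to N. N. Cencov [3], and the trigonometric case was developed by R. Kronmal and M. Tarter [10].

G. L. Anderson and R. J. P. de Figueiredo [2] composed the Fourier functions with a change of variable. In their Section 3.D they support the choice of the Fourier functions by the theory of widths: among subspaces of the same dimension, the trigonometric polynomials have the least maximum bias over a smoothness class. They remark that the class contains functions which are not densities, so that optimality might be lost once nonnegativity is imposed, and they leave the matter there. We ask whether it is lost, for which $n$, by how much, and whether a change of variable can repair the loss.

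Without the constraint, and with a mean-square bound on the derivative, the optimal subspaces were found by A. N. Kolmogorov [8]; see A. Pinkus [14] for the later theory. We use the mean-square bound throughout, in place of the almost-everywhere bound of [2], and we treat its size $M$ as a parameter. R. S. Ismagilov [6] obtained lower bounds for widths by averaging over translations. B. S. Kashin [7] used random subspaces to improve on trigonometric approximation in $L_q$, $q>2$.

Additional constraints have been studied mainly at the level of orders of magnitude. V. N. Konovalov and D. Leviatan [9] treated shape-preserving widths, and A. A. Vasil'eva [17] treated intersections of Sobolev classes. R. DeVore, G. Petrova, J. W. Siegel and P. Wojtaszczyk [4] studied widths in which the approximant is constrained. Order estimates cannot decide our question, because the loss turns out to be a bounded factor. We know of no earlier exact or asymptotically exact determination of the widths of $D(M)$ in a range where nonnegativity matters.

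The constant that we obtain has appeared in other problems. It is the limit, for $\sigma_i=i^{-p}$, of

$$n^p\max_{m>n}\Big((m-n)\Big/\sum_{i\le m}\sigma_i^{-2}\Big)^{1/2}.$$

This maximum occurs in L. B. Sofman's widths of octahedra [16] and in E. Novak's work on randomized approximation in Hilbert space [13].

**B. Summary of results.** In Section 2 we prove that the Fourier basis is exactly optimal for long series and for short series, by two unrelated arguments. In Section 3 we construct a better subspace for the intermediate range, prove a matching lower bound, and show that fixed transformed Fourier bases gain nothing there. Theorem (3.E.1) collects the results. For $p=2$, the case of [2], the Fourier basis is optimal for $n\le cM^{2/5}$ and for $n\ge CM^{1/2}$. For $M^{2/5}\ll n\ll M^{1/2}$ its error can be multiplied asymptotically by $16/25$, and by nothing smaller. Section 4 gives the consequences for the risk of (1).

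**C. Notation and conventions.**

(1) The interval $[0,1]$ is identified with the circle, and $|x-x_0|$ is distance on the circle. The norm and inner product are those of $L_2[0,1]$. Functions are real unless stated otherwise. We put $e_k(x)=\exp(2\pi ikx)$, and $f_k$ is the $k$th Fourier coefficient of $f$.

(2) The integer $p\ge1$ is fixed, $H^p$ is the periodic Sobolev space, and
$$|f|_p^2=\sum_k|k|^{2p}|f_k|^2=(2\pi)^{-2p}\|f^{(p)}\|^2,$$
$$D(M)=\Big\{f\in H^p: f\ge0,\ \int f=1,\ |f|_p\le M\Big\}.$$

(3) $T_n$ is the space of trigonometric polynomials of degree at most $n$, and $S_n$ is the projection on $T_n$. We take $n\ge1$.

(4) For a subspace $V$ with orthonormal basis $v_1,\dots,v_m$, the projection on $V$ is $P_V$, and $K_V=\sum_i v_i^2$. The degree of approximation and the width are
$$E(V)=\sup_{f\in D(M)}\operatorname{dist}(f,V),\qquad d_m=\inf_{\dim V\le m}E(V).$$

(5) We write $\kappa=2p/(2p+1)$ and $\delta=M/(n+1)^p$.

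(6) Positive constants $c,C$ may change from line to line. They depend only on $p$ and on any indicated subscripts. The relation $a\sim b$ means $a/b\to1$. Numbering restarts in each subsection, and (2.B.1) denotes item (1) of Section 2.B.

## 2. Exact optimality of the Fourier basis

**A. Preliminary considerations.** Parseval's identity gives

$$E(T_n)\le\delta.\tag{1}$$

To obtain lower bounds we must produce densities. If $v\in H^p$ is nonnegative and $\int v\le1$, then

$$f=v+1-\int v\tag{2}$$

is a density with $|f|_p=|v|_p$ and $f\ge1-\int v$.

For a subspace $V$ put $w_k=\sum_i|\langle e_k,v_i\rangle|^2$. Then $0\le w_k\le1$ and $\sum_kw_k=\dim V$. Parseval's identity, applied to each convolution with $v_i$, gives Ismagilov's formula

$$\int_0^1\operatorname{dist}(u(\cdot-\theta),V)^2\,d\theta=\sum_k(1-w_k)|u_k|^2.\tag{3}$$

We shall also use the Fejér kernel $F_m=\sum_{|k|<m}(1-|k|/m)e_k$. It is a density, and

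$$F_m(x)\ge\frac{4m}{\pi^2}\quad\text{for }|x|\le\frac1{2m},\qquad\sum_{j=0}^{m-1}F_m(x-j/m)=m.\tag{4}$$

**B. Long series.** Kolmogorov's argument selects a polynomial of degree $n+1$ orthogonal to $V$. Such a polynomial can be very peaked, so adding a constant need not turn it into a density of the required size. We add instead a slowly varying majorant, whose cost is paid by the slack in Bernstein's inequality.

(1) LEMMA. *Let $h$ be a complex trigonometric polynomial of degree at most $b$, where $b>0$, and let $0<\eta\le1$. There is a real trigonometric polynomial $H\ge|h|$, of degree less than $\eta b$, with $\|H\|\le C\eta^{-1/2}\|h\|$.*

PROOF. Put $m=\lceil\eta b\rceil$. Let $a_j$ be the maximum of $|h|$ on the arc $I_j$ of length $1/m$ centered at $j/m$, and set

$$H(x)=\frac{\pi^2}{4m}\sum_{j=0}^{m-1}a_jF_m(x-j/m).$$

By (2.A.4), $H\ge|h|$. By (2.A.4) and Jensen's inequality, $\|H\|^2\le Cm^{-1}\sum a_j^2$. Finally,

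$$a_j^2\le m\int_{I_j}|h|^2+2\int_{I_j}|h||h'|,$$

so that $\sum a_j^2\le(m+4\pi b)\|h\|^2$. □

(2) THEOREM. *There are $c,C>0$ such that the following holds whenever $\delta\le c$. For every $V$ with $\dim V\le2n+1$, some $f\in D(M)$ satisfies*

$$\operatorname{dist}(f,V)\ge\delta,\qquad f\ge1-C\delta.$$

*In particular, $d_{2n+1}=E(T_n)=\delta$.*

PROOF. Put $\nu=n+1$. The mean-zero elements of $T_\nu$ form a space of dimension $2n+2$. Hence one of them, $u$, has $\|u\|=1$ and is orthogonal to $V$. Define

$$\sigma=\sum_k(\nu-|k|)|u_k|^2,\qquad s^2=\nu^{2p}-|u|_p^2\ge\nu^{2p-1}\sigma.$$

We claim that there is a trigonometric polynomial $H\ge|u|$ with

$$\deg H\le\nu/2,\qquad\int H\le C,\qquad|H|_p\le s/3.\tag{3}$$

If $\sigma=0$, take $H=\sqrt2$. Otherwise write $u=2\operatorname{Re}(e_\nu h)$, where $h=\sum_{j=0}^{\nu-1}u_{\nu-j}e_{-j}$. Put $b_l=2^l\sigma$. Split $h$ into the part $h^{[0]}$ with $j\le b_0$ and the parts $h^{[l]}$ with $b_{l-1}<j\le b_l$, $l\ge1$. Only indices with $b_l\le2\nu$ occur, and the definition of $\sigma$ gives

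$$\sum_l2^l\|h^{[l]}\|^2\le2.$$

Apply Lemma (1) to $h^{[l]}$ with $b=b_l$, and let $H$ be twice the sum of the majorants. Then $H\ge|u|$ and $\deg H\le2\eta\nu$. The Cauchy–Schwarz inequality gives

$$\int H\le C\eta^{-1/2}\sum_l\|h^{[l]}\|\le C\eta^{-1/2}$$

and

$$|H|_p\le C\eta^{p-1/2}\sum_lb_l^p\|h^{[l]}\|\le C\eta^{p-1/2}\Big(\sum_lb_l^{2p-1}\Big)^{1/2}(2\sigma)^{1/2}\le C\eta^{p-1/2}s.$$

A sufficiently small $\eta$, depending only on $p$, yields (3).

Let $u^\circ$ be the part of $u$ with $|k|\le\nu/2$. At these frequencies $\nu^{2p}-|k|^{2p}\ge3|k|^{2p}$, so $|u^\circ|_p^2\le s^2/3$. Therefore

$$|H\pm u|_p^2\le|u|_p^2+2|H|_p|u^\circ|_p+|H|_p^2\le|u|_p^2+s^2=\nu^{2p}.$$

Replacing $u$ by $-u$ if necessary, assume $\langle H,u\rangle\ge0$. Apply (2.A.2) to $v=\delta(H+u)$, whose integral is at most $C\delta\le1$. The resulting $f$ lies in $D(M)$ and satisfies $f\ge1-C\delta$. Since $u$ has mean zero and is orthogonal to $V$,

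$$\operatorname{dist}(f,V)\ge\langle f,u\rangle=\delta(\langle H,u\rangle+1)\ge\delta.\qquad\square$$

**C. Short series.** When $n$ is small, the density worst approximated by $T_n$ is a single narrow peak. We show that its $2n+1$ largest Fourier coefficients are the first ones. The localization uses the splitting argument of concentration-compactness [12] and exponential weights in the manner of Agmon [1].

(1) LEMMA. *There is $c>0$ such that, if $n\le cM^{2/(2p+1)}$, every maximizer $f$ of $\operatorname{dist}(f,T_n)$ over $D(M)$ satisfies $|f_k|\ge|f_l|$ whenever $|k|\le n<|l|$.*

PROOF. Define $\Lambda$ by $\Lambda^{2p+1}=(2\pi)^{2p}M^2$. On the circle of length $\Lambda$ put

$$\rho(y)=\Lambda^{-1}f(y/\Lambda),\qquad\rho_n(y)=\Lambda^{-1}(S_nf)(y/\Lambda).$$

Then $\rho$ maximizes $\int(\rho-\rho_n)^2$ among densities with $\int(\rho^{(p)})^2\le1$. Also

$$|\rho_n|\le\frac{2n+1}{\Lambda},\qquad\int\rho_n^2\le\frac{2n+1}\Lambda.$$

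Throughout the proof $n/\Lambda$ is small, and hence $\Lambda$ is large. The symbol $o(1)$ refers to $n/\Lambda\to0$.

On any interval $I$ of length between 1 and 2 we have the Sobolev inequality

$$\max_{i<p}\sup_I|\varphi^{(i)}|^2\le C\Big(\int_I|\varphi|\Big)^2+C\int_I(\varphi^{(p)})^2.\tag{2}$$

It follows that $\rho\le C$ and $|\rho(y)-\rho(y')|\le C|y-y'|^{1/2}$.

*Step 1: there is only one peak.* Let $S$ be the supremum of $\int\varphi^2$ over nonnegative, compactly supported $\varphi\in H^p(\mathbb R)$ with $\int\varphi\le1$ and $\int(\varphi^{(p)})^2\le1$. By (2), $0<S<\infty$. By scaling, every nonnegative compactly supported $\varphi\in H^p(\mathbb R)$ satisfies

$$\int\varphi^2\le S\Big(\int\varphi\Big)^{2\kappa}\Big(\int(\varphi^{(p)})^2\Big)^{1-\kappa}.\tag{3}$$

A nearly extremal $\varphi$ fits on the circle when $\Lambda$ is large, and it can be completed to a density by adding a constant. Comparison with this density gives $\int\rho^2\ge S-o(1)$. After a translation we may therefore assume $\rho(0)\ge S/2$.

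We claim that for each $a\in(0,S/2]$ there is $R=R(p,a)$ such that, for sufficiently small $n/\Lambda$,

$$\rho(y)<a\quad\text{for }|y|\ge R.\tag{4}$$

Suppose that $\rho(y_1)\ge a$ and $|y_1|\ge R$. By Hölder continuity, the intervals of radius 1 about $0$ and $y_1$ each carry mass at least some $a'=a'(p,a)>0$. Each of the two arcs joining $0$ to $y_1$ contains a unit interval, at distance at least 1 from both points, over which

$$\int\big(\rho+(\rho^{(p)})^2\big)\le C/R.$$

Multiply $\rho$ by a smooth cutoff with values in $[0,1]$ which equals 1 outside these two intervals and vanishes near their midpoints. The product is a sum $\varphi_0+\varphi_1$ of nonnegative functions supported on disjoint arcs. Their masses $m_0,m_1$ are at least $a'$, so $m_0^2+m_1^2\le1-2a'^2$. By (2),

$$\sum_i\int\varphi_i^2\ge\int\rho^2-C/R,\qquad\sum_i\int(\varphi_i^{(p)})^2\le1+C/R.$$

Now (3) and Hölder's inequality give

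$$S-o(1)-C/R\le S(1-2a'^2)^\kappa(1+C/R).$$

This is false for large $R$ and small $n/\Lambda$, which proves (4).

*Step 2: the multipliers.* The admissible class is convex, so $\rho$ also maximizes the linear functional $\varphi\mapsto\int(\rho-\rho_n)\varphi$ over it. The uniform density satisfies the derivative constraint strictly. The multiplier rule for convex programs therefore provides $\lambda\ge0$, with $\lambda\int(\rho^{(p)})^2=\lambda$, such that every density $\varphi\in H^p$ satisfies

$$\mathcal L(\varphi):=\int(\rho-\rho_n)\varphi-\lambda\int\rho^{(p)}\varphi^{(p)}\le\mathcal L(\rho)=:\mu.\tag{5}$$

The uniform density gives $\mu\ge0$, and hence $\lambda\le\int\rho^2\le C$.

Next take $\varphi(y)=b\psi(by)$, where $0<b\le1$ and $\psi$ is a fixed smooth, compactly supported density which is positive on $[-1,1]$. Since $\int_{-1}^1\rho\ge c$, (5) gives

$$\mu\ge cb-Cb^{p+1/2}-o(1).$$

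Fixing a small $b$, we obtain $\mu\ge\mu_0$ for a constant $\mu_0=\mu_0(p)>0$.

For smooth $\chi$ and small $t$ of either sign, $\rho(1+t\chi)$ is a multiple of a density. Thus (5) also implies

$$\lambda\int\rho^{(p)}(\chi\rho)^{(p)}=\int\chi\rho\,(\rho-\rho_n-\mu).\tag{6}$$

*Step 3: the tails.* Let $\omega$ be a mollification of the distance $|y|$, with $\big|\omega(y)-|y|\big|\le1$ and with its first $p$ derivatives bounded by $C$. Take $\chi=e^{\alpha\omega}$, where $0<\alpha\le1$. Then $|\chi^{(j)}|\le C\alpha\chi$ for $1\le j\le p$, and $\chi$ varies by a bounded factor on intervals of length 2. Sum (2) over a partition of the circle, using $(\int_I\rho)^2\le\int_I\rho$. This gives

$$\int\chi(\rho^{(i)})^2\le C\int\chi\rho+C\int\chi(\rho^{(p)})^2,\qquad i<p.$$

For small $\alpha$, Leibniz's rule now yields

$$\int\rho^{(p)}(\chi\rho)^{(p)}\ge(1-C\alpha)\int\chi(\rho^{(p)})^2-C\alpha\int\chi\rho\ge-C\alpha\int\chi\rho.$$

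By (6) and the bound $\lambda\le C$,

$$\int\chi\rho\,(\mu+\rho_n-\rho-C\alpha)\le0.$$

Fix $\alpha$ with $C\alpha\le\mu_0/4$, and apply (4) with $a=\min(\mu_0/4,S/2)$. For small $n/\Lambda$ the last parenthesis is at least $\mu_0/4$ on $|y|\ge R$, and it is at least $-C$ elsewhere. Hence

$$\int e^{\alpha|y|}\rho(y)\,dy\le C.\tag{7}$$

*Step 4: the coefficients.* Let $Z$ be the difference of two independent variables with density $\rho$ on $[-\Lambda/2,\Lambda/2]$. Put $\Psi(\xi)=\mathbb E\cos\xi Z$, so that $|f_k|^2=\Psi(2\pi k/\Lambda)$. The density of $Z$ is bounded by $C$, whence $\mathbb EZ^2\ge c$. By (7), $\mathbb E|Z|^3\le C$. Consequently

$$\Psi'(\xi)\le-\xi\,\mathbb EZ^2+\xi^2\,\mathbb E|Z|^3<0\qquad(0<\xi\le\xi_0)$$

for a constant $\xi_0=\xi_0(p)>0$.

Choose $R'=R'(p)$ with $\Pr\{|Z|\le R'\}\ge3/4$. For $\xi\ge\xi_0$, the set of $|z|\le R'$ with $1-\cos\xi z\le\epsilon$ has length at most $C(R'+\xi_0^{-1})\sqrt\epsilon$. For a small $\epsilon=\epsilon(p)$ this set has probability at most $1/4$, and therefore $\Psi(\xi)\le1-\epsilon/2$.

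On the other hand, $\Psi(2\pi n/\Lambda)\ge1-C(n/\Lambda)^2$. For small $n/\Lambda$ we conclude that $|f_k|\ge|f_n|\ge|f_l|$ whenever $|k|\le n<|l|$. □

(8) THEOREM. *There is $c>0$ such that $d_{2n+1}=E(T_n)$ whenever $n\le cM^{2/(2p+1)}$.*

PROOF. The class $D(M)$ is compact in $L_2$, so a maximizer $f$ as in Lemma (1) exists. Its translates lie in $D(M)$. If $\dim V\le2n+1$, then (2.A.3) and the lemma give

$$E(V)^2\ge\sum_k(1-w_k)|f_k|^2\ge\sum_{|k|>n}|f_k|^2=E(T_n)^2.\qquad\square$$

## 3. The intermediate range

**A. Motivation.** Suppose that we retain the $k$th harmonic at random, with probability $(1-(|k|/W)^{2p})_+$. The expected number of terms is about $2\kappa W$. For each fixed $f\in D(M)$, the expected squared error is at most $M^2/W^{2p}$. Thus $2n$ terms behave like a Fourier series of degree $n/\kappa$.

For the unconstrained class no single subspace can do this, by Kolmogorov's theorem, since $f$ may be chosen after the subspace. Densities are much less numerous. Up to a bounded error, their partial sums $S_Wf$ can be listed using $e^{\gamma W}$ elements, with $\gamma$ as small as we please. One random subspace can serve the whole list.

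**B. Construction of the subspace.** The list is obtained by Maurey's sampling argument [15].

(1) THEOREM. *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for each integer $W\ge C_\varepsilon$, some subspace $V\subset T_W$ satisfies*

(1.1) *$K_V(x)\le2(\kappa+\varepsilon)W$ for all $x$, and hence $\dim V\le2(\kappa+\varepsilon)W$;*

(1.2) *$\operatorname{dist}(f,V)\le W^{-p}|f|_p+C_\varepsilon$ for every density $f\in H^p$.*

PROOF. We first make the list. Put $L=4W$ and $s=\lceil\gamma W\rceil$, where $\gamma\in(0,1)$ will be chosen below and $W\ge1/\gamma$. For $0\le i<L$ let

$$z^{[i]}=\sum_{|k|\le W}\Big(1-\frac{|k|}{2W}\Big)^{-1}e_k(\cdot-i/L),\qquad\|z^{[i]}\|^2\le12W.$$

Let $\mathcal N$ consist of all averages of $s$ of these functions, repetitions allowed. Then

$$|\mathcal N|\le\binom{L+s}{s}\le\exp\big(2\gamma W\log(5e/\gamma)\big).\tag{2}$$

Given a density $f$, put $\alpha_i=L^{-1}(F_{2W}*f)(i/L)\ge0$. Since $F_{2W}*f$ has degree less than $2W$,

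$$\sum_i\alpha_ie_{-k}(i/L)=\Big(1-\frac{|k|}{2W}\Big)f_k\qquad(|k|\le W).$$

Thus $\sum\alpha_i=1$ and $\sum\alpha_iz^{[i]}=S_Wf$. The average of $s$ independent draws of $z^{[i]}$, with probabilities $\alpha_i$, has mean square distance at most $12W/s$ from $S_Wf$. Hence there is $y\in\mathcal N$ with

$$\|S_Wf-y\|\le\beta:=(12/\gamma)^{1/2}.\tag{3}$$

Let $\mathcal N'$ be $\mathcal N$ together with the $W^2$ Dirichlet kernels $\Delta_x=\sum_{|k|\le W}e_k(\cdot-x)$, $x\in W^{-2}\mathbb Z$.

We next choose the subspace. Put $J=\lceil4/\varepsilon\rceil$ and $\theta=\varepsilon/8$. For $0\le j<J$, let $B_j$ be the space of real trigonometric polynomials with frequencies $jW/J<|k|\le(j+1)W/J$. Let $\Pi_j$ be the projection on $B_j$, and put

$$D_j=\dim B_j=2W/J+O(1),\qquad a_j=(j/J)^{2p}.$$

Let $Q_j$ be the projection on a uniformly distributed subspace of $B_j$ of dimension $q_j=\lfloor(a_j-\theta)_+D_j\rfloor$. Concentration of measure on the sphere [18, Sections 5.1 and 5.3] states that, for fixed $y$, the inequality

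$$\Big|\,\|Q_jy\|^2-\frac{q_j}{D_j}\|\Pi_jy\|^2\Big|\le\theta\|\Pi_jy\|^2$$

fails with probability at most $2\exp(-c\theta^2D_j)$. By (2), we can choose $\gamma=\gamma(\varepsilon)$ so that, for large $W$, there is positive probability that it holds for all $j$ and all $y\in\mathcal N'$. Fix such projections. Then

$$(a_j-2\theta-D_j^{-1})\|\Pi_jy\|^2\le\|Q_jy\|^2\le a_j\|\Pi_jy\|^2\qquad(y\in\mathcal N').\tag{4}$$

The upper bound is trivial when $q_j=0$. Put $Q=\sum Q_j$, and let $V$ be the kernel of $Q$ in $T_W$.

We have $\|\Pi_j\Delta_x\|^2=D_j$ and $J^{-1}\sum a_j\ge1-\kappa-1/J$. At a grid point $x$, (4) therefore gives

$$K_V(x)=2W+1-\|Q\Delta_x\|^2\le2W(\kappa+1/J+2\theta)+O(J).$$

Since $K_V\in T_{2W}$ and $0\le K_V\le2W+1$, Bernstein's inequality shows that $K_V$ changes by $O(1)$ between grid points. This proves (1.1) for large $W$.

For (1.2), introduce the seminorm $[y]^2=\sum a_j\|\Pi_jy\|^2\le\|y\|^2$. With $y$ as in (3),

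$$\|Qf\|\le\|Qy\|+\beta\le[y]+\beta\le[f]+2\beta.$$

On $B_j$ we have $a_j\le(|k|/W)^{2p}$. Hence

$$\operatorname{dist}(f,V)=\big(\|Qf\|^2+\|f-S_Wf\|^2\big)^{1/2}\le\big([f]^2+\|f-S_Wf\|^2\big)^{1/2}+2\beta\le W^{-p}|f|_p+2\beta.\qquad\square$$

**C. A matching lower bound.** A function concentrated on an arc of length about $1/n$ can be made nonnegative at small cost in both mass and smoothness.

(1) LEMMA. *Given $A\ge1$ and $\varepsilon>0$, there is $\gamma>0$ with the following property. Suppose that $M\le\gamma n^{p+1/2}$, that $u\in H^p$ satisfies*

$$|u(x)|\le\frac{A\sqrt n}{1+n^2|x-x_0|^2}\tag{1.1}$$

*for some $x_0$, and that $B\ge\max\{|u|_p,n^p/A\}$. Put $t=M/((1+\varepsilon)B)$. Then there are $f^+,f^-\in D(M)$ with $f^+-f^-=2t(u-u_0)$. Consequently, for every $V$,*

$$\tfrac12\operatorname{dist}(f^+,V)^2+\tfrac12\operatorname{dist}(f^-,V)^2\ge t^2\operatorname{dist}(u-u_0,V)^2.\tag{1.2}$$

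PROOF. Put $a=\eta n$, where $0<\eta\le1$, and let

$$H(x)=A\sqrt n\sum_{j\in\mathbb Z}\frac1{1+a^2(x-x_0+j)^2}\ge|u(x)|.$$

The Fourier coefficients of $H$ have modulus $A\sqrt n\,(\pi/a)e^{-2\pi|k|/a}$. Hence

$$\int H=\frac{\pi A}{\eta\sqrt n},\qquad|H|_p\le CA\eta^{p-1/2}n^p.$$

Choose $\eta$ so that $|H|_p\le\varepsilon n^p/A\le\varepsilon B$. Since $t\le A\gamma\sqrt n$, we can then choose $\gamma$ so that $2t\int H\le1$. Apply (2.A.2) to $v=t(H\pm u)$. Inequality (1.2) follows from the parallelogram law. □

(2) LEMMA. *For every $\varepsilon\in(0,1)$ there is $\gamma>0$ with the following property. If $W\ge1/\gamma$ is an integer and $M\le\gamma W^{p+1/2}$, there is a random element $f$ of $D(M)$, with translation-invariant law, such that every finite-dimensional $V$ satisfies*

$$\mathbb E\operatorname{dist}(f,V)^2\ge(1-\varepsilon)\,\frac{(2p+1)M^2}{2W^{2p+1}}\,(2W-\dim V)_+.$$

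PROOF. Let $\varphi$ be smooth and even, with $0\le\varphi\le1$, equal to 1 on $[-1,1]$ and vanishing outside $[-1-\epsilon,1+\epsilon]$. Put

$$u=W^{-1/2}\sum_k\varphi(k/W)e_k.$$

By Poisson summation, $u$ satisfies (1.1) with $n=W$, $x_0=0$ and some $A=A(p,\epsilon)$. For $W\ge1/\epsilon$,

$$|u|_p^2\le B^2:=\frac{2(1+2\epsilon)^{2p+1}W^{2p}}{2p+1}.$$

Apply Lemma (1) with $\epsilon$ in place of $\varepsilon$, enlarging $A$ if necessary. Let $f$ be $f^+$ or $f^-$ with equal probability, translated by an independent uniform amount. By (1.2) and (2.A.3),

$$\mathbb E\operatorname{dist}(f,V)^2\ge\frac{t^2}{W}\sum_{1\le|k|\le W}(1-w_k)\ge\frac{t^2}W(2W-\dim V)_+.$$

Now take $\epsilon$ small. □

**D. Transformed Fourier bases.** Let $G$ be an increasing bijection of $[0,1]$ with continuous derivative $g$, as in [2], and put

$$V_G=\{g\cdot(\tau\circ G):\tau\in T_n\}.$$

For nonrandom $G$, the transformed series estimator of [2], truncated at degree $n$, takes its values in $V_G$. Its maximum integrated squared bias is therefore at least $E(V_G)^2$. The identity transformation gives $V_G=T_n$.

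The next proof uses the fact that a band-limited function has only so many degrees of freedom on an interval, in the spirit of Landau and Pollak [11]. We must make this count uniform in $G$.

(1) THEOREM. *If $n\to\infty$ and $M/n^{p+1/2}\to0$, then $\inf_GE(V_G)\sim E(T_n)\sim\delta$.*

PROOF. By (2.A.1), only a lower bound for $E(V_G)$ is needed. Fix $\varepsilon\in(0,1)$ and a large number $R$. Put $\ell=1/\lfloor n/R\rfloor$, so that $R\le n\ell\le2R$ for large $n$.

Divide $[0,1]$ into cells of length $\ell$. Let $J$ be a cell whose preimage under $G$ is longest, and let $\ell_*\ge\ell$ be the length of that preimage. It contains at least $\ell_*/(2\ell)$ nonoverlapping intervals of length $\ell$. One of them, $I$, satisfies

$$\int_Ig\le2\ell^2/\ell_*.\tag{2}$$

Let $v=g\cdot(\tau\circ G)\in V_G$. By a change of variable and the Cauchy–Schwarz inequality, the integral of $|\tau|$ over any cell is at most $\sqrt{\ell_*}\,\|v\|$. By Bernstein's inequality, $|\tau|\ge\|\tau\|_\infty/2$ on an arc of length $1/(2\pi n)$, and this arc meets at most two cells. Hence

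$$\|\tau\|_\infty\le8\pi n\sqrt{\ell_*}\,\|v\|.\tag{3}$$

Put $L=2(1+\varepsilon)n$. Choose a real, even Schwartz function $\varphi$ whose Fourier transform $\int\varphi(y)e^{-2\pi i\xi y}dy$ is 1 for $|\xi|\le1/(2+2\varepsilon)$ and 0 for $|\xi|\ge1/2$. Poisson summation gives

$$\tau(z)=\sum_{j\in\mathbb Z}\tau(j/L)\varphi(Lz-j).$$

Let $\mathcal Z$ be the set of $j$ for which $j/L$ is within $\varepsilon\ell$ of $J$ on the real line. Then $|\mathcal Z|\le2(1+5\varepsilon)n\ell+1$, and the rapid decay of $\varphi$ gives

$$\Big|\tau(z)-\sum_{j\in\mathcal Z}\tau(j/L)\varphi(Lz-j)\Big|\le C_\varepsilon R^{-2}\|\tau\|_\infty\qquad(z\in J).\tag{4}$$

Put $K=\lceil(1+5\varepsilon)n\ell\rceil+p+1$, which is at most $(1+6\varepsilon)n\ell$ for large $R$. Consider the functions $u$ which vanish outside $I$ and agree on $I$ with a trigonometric polynomial of period $\ell$ and degree at most $K$. They form a space of dimension $2K+1$. Impose the following linear conditions:

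- the polynomial and its first $p-1$ derivatives vanish at the left end of $I$, and hence at both ends;
- $\int u=0$;
- $\int u\,g\,\varphi(LG-j)=0$ for every $j\in\mathcal Z$.

There are at most $2K$ conditions, so there is a solution with $\|u\|=1$. It belongs to $H^p$, and

$$|u|_p\le(K/\ell)^p\le\big((1+6\varepsilon)n\big)^p,\qquad\|u\|_\infty\le\big((2K+1)/\ell\big)^{1/2}\le C\sqrt n.$$

By (2), (3) and (4),

$$|\langle u,v\rangle|\le C_\varepsilon\sqrt n\cdot\frac{\ell^2}{\ell_*}\cdot R^{-2}\cdot n\sqrt{\ell_*}\,\|v\|\le C_\varepsilon R^{-1/2}\|v\|.$$

Fix $R$ so large that the last coefficient is at most $\varepsilon$. Then $\operatorname{dist}(u,V_G)\ge1-\varepsilon$. Moreover, $u$ satisfies (3.C.1.1) with $A=C(1+R^2)$. Lemma (3.C.1) gives, for all large $n$ and uniformly in $G$,

$$E(V_G)\ge\frac{(1-\varepsilon)M}{(1+\varepsilon)(1+6\varepsilon)^pn^p}.$$

Since $\varepsilon$ is arbitrary, the theorem follows. □

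**E. The widths.** The preceding results combine as follows.

(1) THEOREM. *For every integer $p\ge1$ there are $c,C>0$ such that:*

(1.1) *if $n\le cM^{2/(2p+1)}$, then $d_{2n+1}=E(T_n)$;*

(1.2) *if $n\ge CM^{1/p}$, then $d_{2n+1}=E(T_n)=M/(n+1)^p$;*

(1.3) *along any sequence with $n/M^{2/(2p+1)}\to\infty$ and $n/M^{1/p}\to0$,*

$$d_{2n+1}\sim\Big(\frac{2p}{2p+1}\Big)^p\frac M{n^p},\qquad E(T_n)\sim\inf_GE(V_G)\sim\frac M{n^p};$$

(1.4) *for all $n\ge1$ and $M>0$, $d_{2n+1}\ge c\,E(T_n)$.*

PROOF. Statements (1.1) and (1.2) are Theorems (2.C.8) and (2.B.2).

Under the hypotheses of (1.3) we have $n\to\infty$, $\delta\to\infty$ and $M/n^{p+1/2}\to0$. The second assertion is Theorem (3.D.1). Theorem (3.B.1) with $W=\lfloor n/(\kappa+\varepsilon)\rfloor$ gives

$$d_{2n+1}\le(1+o(1))(\kappa+\varepsilon)^p\delta+C_\varepsilon.$$

For the reverse inequality use Lemma (3.C.2) with $W=\lceil n/\kappa\rceil$. Then $2W-(2n+1)\sim2W/(2p+1)$, so

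$$d_{2n+1}^2\ge(1-\varepsilon-o(1))M^2/W^{2p}.$$

Letting $\varepsilon\to0$ proves (1.3).

For (1.4) we may assume $M\le Cn^{p+1/2}$, by (1.1). Take $\varepsilon=1/2$ in Lemma (3.C.2), with the corresponding $\gamma$. If $n\ge1/\gamma$, apply that lemma with $W=2n+1$ to the subclass $D(M')$, where $M'=\min(M,\gamma n^{p+1/2})\ge cM$. It gives $d_{2n+1}\ge c\delta$. If $n<1/\gamma$, then $M$ is bounded, and Theorem (2.B.2) applied to $D(cM)$ gives the same conclusion. Now use (2.A.1). □

*Discussion.* Large values of $M$ arise when the location of a density is poorly known. If densities of fixed smoothness on a circle of length $L$ are rescaled to $[0,1]$, then $M$ is proportional to $L^{p+1/2}$. The range (1.3) becomes $L\ll n\ll L^{1+1/(2p)}$.

## 4. Risk of the series estimator

For a nonrandom subspace $V$, the estimator (1.A.1) satisfies

$$\mathbb E\|\hat f_V-f\|^2=\operatorname{dist}(f,V)^2+\frac1N\Big(\int K_Vf-\|P_Vf\|^2\Big).\tag{1}$$

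Let $R(V)$ be the supremum of (1) over $D(M)$. Put $R^*=\inf_VR(V)$, where $V$ ranges over all finite-dimensional subspaces, and $R^F=\inf_nR(T_n)$.

(2) THEOREM. *Let $N\to\infty$, and let $M=M_N$ satisfy $NM^2\to\infty$. Put $n_0=(pNM^2)^{1/(2p+1)}$. Then $R^F\sim2n_0/(\kappa N)$, and*

$$\frac{R^*}{R^F}\longrightarrow\begin{cases}1&\text{if }M/N^p\to0,\\[2pt]\kappa^\kappa&\text{if }M/N^p\to\infty.\end{cases}$$

PROOF. Splitting the Fourier series at frequency $M^{2/(2p+1)}$ gives

$$\|f\|^2\le1+3M^{2/(2p+1)}=o(n_0)\qquad(f\in D(M)).$$

The term $\|P_Vf\|^2/N$ in (1) is thus $o(n_0/N)$, uniformly in $V$ and $f$. In particular,

$$R(T_n)=E(T_n)^2+2n/N+o(n_0/N).$$

For $n\sim an_0$ with $a>0$ fixed, $M^2/n^{2p+1}$ is of order $1/N$, so Theorem (3.D.1) applies. It gives

$$R(T_n)\sim(a^{-2p}/p+2a)\,n_0/N.$$

The coefficient is least at $a=1$, where it equals $2/\kappa$. Because $E(T_n)$ is nonincreasing and $2n/N$ is increasing, a finite grid of values of $a$ bounds the infimum over all $n$ to any prescribed relative accuracy. This proves the formula for $R^F$.

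Suppose that $M/N^p\to0$, so that $n_0/N\to0$. Given $V$ of dimension $m$, take $n=\max\{\lceil n_0/2\rceil,\lceil m/2\rceil\}$. Then $\delta^2\le Cn_0/N\to0$. Inserting the density of Theorem (2.B.2) in (1), we obtain, uniformly in $V$,

$$R(V)\ge\frac{M^2}{(n+1)^{2p}}+(1-o(1))\frac mN-o(n_0/N).$$

If $n=\lceil m/2\rceil$, the right side is at least $(1-o(1))R^F$ by the minimization just performed. Otherwise its first term is asymptotic to $4^pn_0/(pN)$, which exceeds $2n_0/(\kappa N)$. Hence $R^*\sim R^F$.

Suppose that $M/N^p\to\infty$, so that $n_0/N\to\infty$. Choose an integer $W\sim\kappa^{-1/(2p+1)}n_0$. Then

$$\frac{(2p+1)M^2}{2W^{2p+1}}\sim\frac1N,\qquad\frac{M^2}{W^{2p}}\sim\frac{2(1-\kappa)W}{N}\to\infty.$$

The subspace of Theorem (3.B.1) has

$$R(V)\le\Big(\frac M{W^p}+C_\varepsilon\Big)^2+\frac{2(\kappa+\varepsilon)W}N=(1+\varepsilon+o(1))\frac{2W}N.$$

Conversely, let $V$ have any dimension $m$, and average (1) over the random density of Lemma (3.C.2). By translation invariance, the average of $\int K_Vf$ is $m$. Therefore

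$$R(V)\ge(1-\varepsilon-o(1))\frac{(2W-m)_+}N+\frac mN-o(W/N)\ge(1-\varepsilon-o(1))\frac{2W}N.$$

Thus $R^*\sim2W/N$, and $R^*/R^F\to\kappa^{1-1/(2p+1)}=\kappa^\kappa$. □

*Remark.* The two cases of the theorem are $n_0\ll N$ and $n_0\gg N$. The Fourier basis is asymptotically best when the optimal series has far fewer terms than there are observations. When it has far more, another basis multiplies the risk by $\kappa^\kappa$, which is about $0.837$ for $p=2$.

The theorem compares unweighted series only. The weights $(1-(|k|/W)^p)_+$ of Efroimovich and Pinsker [5] give the same bias bound $M^2/W^{2p}$, with a variance bound smaller than $2\kappa W/N$ by the asymptotic factor $p/(p+1)$. Tapering therefore gains more than any change of basis alone.

## 5. Summary and conclusions

We have examined the effect of nonnegativity on the optimality of the Fourier basis over Sobolev classes of densities. For large $M$, as the number of terms grows, the basis is first exactly optimal, then not optimal, and then exactly optimal again. Well inside the middle range the limiting ratio of errors is $(2p/(2p+1))^p$. This ratio is attained by a random subspace and by no fixed transformed Fourier basis. The possibility raised in [2] thus does occur, while the loss is always bounded by a factor depending only on $p$.

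The two transition points have been located only up to constants depending on $p$, and the improved subspace is not explicit. Classes defined by a uniform bound on the $p$th derivative, and transformations chosen from the data, have not been treated.
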